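# A Short Proof of Convergence for Learners of Reactive Strategies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Selfish learners in a social dilemma may end up cooperating or defecting, depending on whom they learn against. For gradient learners with reactive strategies and minimal forgiveness, Wolfe & Plotkin gave conditions that guarantee arrival at always-defect (ALLD) or tit-for-tat (TFT) in finitely many steps. We give a shorter proof, with the same hypotheses and the same bound on the number of steps. It consists of one elementary inequality and one induction, which compares the population directly with its initial state. The same inequality proves their second theorem, that generous tit-for-tat (GTFT) is the unique stationary population with maximal reciprocity, without the power series and polynomial approximation of the original proof.

## I Introduction

Individuals who meet repeatedly can repay help with help, and this prospect can make cooperation worthwhile even for the selfish [1]. Whether a population actually finds its way to cooperation is a question of dynamics. Reactive strategies, which respond only to the co-player's last move, are a standard setting for that question. Nowak & Sigmund studied their gradient dynamics in homogeneous populations [2], and later simulated selection in heterogeneous ones [3].

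Wolfe & Plotkin [4] recently considered populations in which all individuals climb their own payoff gradients at once, each at its own rate. In their simulations forgiveness first collapses, and the reciprocity that survives decides the outcome. Their main theorem gives a sufficient condition on this surviving reciprocity for each of two fates, ALLD and TFT. A second theorem identifies the stationary populations with maximal reciprocity.

The only earlier proofs we know of are theirs. For the main theorem they use one sign argument to keep forgiveness minimal, and another, which they relate to Chebyshev's inequality [5], to bound the gradient from below. They also bound the gradient from above by a piecewise function and check that this function is monotone. Two inductions then show that the two conditions persist under learning. For the second theorem they expand the gradient in a power series, form a sum of squared moments, and apply the Weierstrass approximation theorem.

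Here we show that the two sign arguments and the moment argument can all be replaced by the same inequality. The inequality itself is the classical single-crossing argument of statistics and economics [6, 7], and Wolfe & Plotkin's bound on the forgiveness gradient is one case of it. What we add is the observation that every gradient needed in either theorem is a decreasing reweighting of one function. We also avoid studying the piecewise bound or following the two conditions through time.

## II Model

### A Reactive strategies and their payoffs

We use the model of [4]. An act of cooperation costs $c>0$ and gives the co-player $b>c$. A reactive strategy $(p,q)\in[\varepsilon,1-\varepsilon]^2$, with $0<\varepsilon<1/2$, cooperates with probability $p$ (*reciprocity*) after the co-player cooperates, and with probability $q$ (*forgiveness*) otherwise. Put $\alpha=c/b$ and $L=1-2\varepsilon$. The strategies of interest are

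$$
\mathrm{ALLD}=(\varepsilon,\varepsilon),\qquad \mathrm{TFT}=(1-\varepsilon,\varepsilon),\qquad \mathrm{GTFT}=(1-\varepsilon,\,1-\alpha-\varepsilon).
$$

Let a focal agent $(p,q)$ meet an opponent $(p',q')$. Their *degrees of reciprocity* are $r=p-q$ and $s=p'-q'$. The focal agent's long-run payoff is

$$
\pi=\frac{b(qs+q')-c(q'r+q)}{1-rs},
$$

with derivatives

$$
\partial_p\pi=\frac{(bs-c)(qs+q')}{(1-rs)^2},\qquad
\partial_q\pi=\frac{(bs-c)(1-q'-ps)}{(1-rs)^2}. \tag{1}
$$

### B Gradient ascent in a population

Angle brackets denote the average over all opponents, self-play included. This is a finite average for $N$ agents, and an integral against a probability measure for an infinite population. An agent's gradient is $(G_p,G_q)=(\langle\partial_p\pi\rangle,\langle\partial_q\pi\rangle)$.

Agent $i$ has a learning rate $\eta_i>0$. In one learning step, every agent $i$ adds $\eta_i$ times its gradient to its strategy and clips each coordinate to $[\varepsilon,1-\varepsilon]$. In the dynamics *restricted to* $q=\varepsilon$, only $p$ is updated.

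## III Results

### A Transient Unforgiving State

Suppose that all agents lie on the unforgiving line $q=\varepsilon$, so that $r,s\in[0,L]$. Define

$$
\phi(s)=(bs-c)(1+s),\qquad K_r(s)=\frac{\phi(s)}{(1-rs)^2},\qquad I(r)=\langle K_r(s)\rangle .
$$

For $s\ge0$, the function $\phi(s)=bs^2+(b-c)s-c$ is increasing and has the sign of $s-\alpha$. Setting $q=q'=\varepsilon$ in (1) gives

$$
G_p=\varepsilon I(r),\qquad G_q=\Big\langle K_r(s)\,\frac{1-\varepsilon-ps}{1+s}\Big\rangle . \tag{2}
$$

Write $s^0$ for an opponent's initial degree of reciprocity. The conditions of [4] involve three numbers determined by the initial population:

$$
P=\langle\max\{\phi(s^0),0\}\rangle,\qquad Q=\langle\max\{-\phi(s^0),0\}\rangle,\qquad U=\langle u(s^0)\rangle .
$$

Here $u(s)=\phi(s)$ for $s<\alpha$, and $u(s)=\phi(s)/(1-Ls)^2$ for $s\ge\alpha$. In other words,

$$
P-Q=\langle\phi(s^0)\rangle,\qquad u(s)=\max_{1-Ls\,\le\, d\,\le\,1}\frac{\phi(s)}{d^2}. \tag{3}
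$$

**Theorem 1** (Wolfe & Plotkin [4, Theorem 1]). *Let all agents start on $q=\varepsilon$, with arbitrary learning rates $\eta_i>0$.*

*(a) If $\delta:=-U>0$, every agent reaches ALLD under the full dynamics.*

*(b) If $\delta:=P-Q>0$, every agent reaches TFT under the dynamics restricted to $q=\varepsilon$.*

*In both cases agent $i$ arrives within $\lceil L/(\eta_i\varepsilon\delta)\rceil$ steps and then stays. The whole population therefore arrives in finitely many steps if it is finite or, more generally, if $\inf_i\eta_i>0$.*

The proof is in Sec. S1 of the Supplemental Material. Its idea is that opponents with $s>\alpha$ contribute positively to $I(r)$, and those with $s<\alpha$ negatively. Shifting weight away from the more reciprocal opponents therefore cannot turn a negative gradient into a positive one. By (2), the agent's own gradient in $q$ is such a reweighting of $I(r)$. So is the gradient in $p$ of an agent at ALLD, because $\phi(s)=K_r(s)(1-rs)^2$. The first fact keeps the population on the line in (a), and the second drives every agent toward TFT in (b).

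### B Stationarity of GTFT

Suppose now that all agents lie on the reciprocal line $p=1-\varepsilon$. Again $r,s\in[0,L]$, and now $q'=1-\varepsilon-s$. Hence $1-q'-ps=\varepsilon(1+s)$, and (1) gives

$$
G_q=\varepsilon I(r). \tag{4}
$$

The same function thus governs motion along both lines. This reflects the known symmetry of the game under exchanging cooperation and defection [8, 9].

**Theorem 2.** *Let $\alpha<L$, and consider any distribution of strategies on $p=1-\varepsilon$. A learning step leaves forgiveness unchanged throughout its support if and only if it is the point mass at GTFT. In particular, this point mass is the only distribution for which $G_q=0$ throughout the support.*

The last sentence is Theorem 2 of [4]. The statement above is slightly stronger, since it also covers agents held at TFT or at always-cooperate by clipping. The proof, in Sec. S2, uses the fact that a more forgiving agent's gradient is a decreasing reweighting of a less forgiving agent's. Wolfe & Plotkin describe this comparison as the intuition for their theorem, although their proof takes a different route.

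## IV Discussion

Both theorems follow from one inequality, applied with three weights.

| Weight applied to $K_r(s)$ | Resulting average | Part of [4] it covers |
|---|---|---|
| $(1-\varepsilon-ps)/(1+s)$ | $G_q$ on $q=\varepsilon$ | Invariance of the unforgiving line |
| $(1-rs)^2$ | $\langle\phi(s)\rangle$ | Lower bound for TFT |
| $(1-rs)^2/(1-\tilde rs)^2$, for $\tilde r<r$ | $I(\tilde r)$ | Power series and moment argument |

For Theorem 1 the gain is one of economy, since the original proof is also elementary. One sign argument does the work of two, and the only property of $u$ we use is its definition. The hypotheses are evaluated on the initial population alone, and one induction handles both fates. For Theorem 2 the analytic tools are no longer needed.

The limitations of the original result remain. Part (b) concerns the restricted dynamics, and Theorem 1 does not decide the fate of populations with $P-Q\le0\le U$.

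# Supplemental Material

## S1 Proof of Theorem 1: convergence from the unforgiving line

Let $w$ be nonincreasing on $[0,1)$. Since $K_r(s)$ has the sign of $s-\alpha$, we have $K_r(s)\,[w(s)-w(\alpha)]\le0$. Averaging gives

$$
\langle K_r(s)\,w(s)\rangle\le w(\alpha)\,I(r). \tag{S1}
$$

Call ALLD the *target* in case (a), and TFT the target in case (b). We show by induction that every agent stays on the segment joining its initial strategy to the target. This holds initially. Assume that it holds now, and fix a focal agent.

**Case (a).** Every opponent has $s\le s^0$, so $\phi(s)\le\phi(s^0)$ and $1-Ls^0\le1-rs\le1$. By (3),

$$
I(r)\le\Big\langle\frac{\phi(s^0)}{(1-rs)^2}\Big\rangle\le\langle u(s^0)\rangle=-\delta .
$$

On $[0,1)$, the weight $w(s)=(1-\varepsilon-ps)/(1+s)$ has a positive decreasing numerator and a positive increasing denominator. So (2) and (S1) give $G_q\le w(\alpha)I(r)<0$, and clipping keeps $q=\varepsilon$.

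**Case (b).** Every opponent has $s\ge s^0$. By (3), and (S1) with $w(s)=(1-rs)^2$,

$$
\delta=\langle\phi(s^0)\rangle\le\langle\phi(s)\rangle=\langle K_r(s)(1-rs)^2\rangle\le(1-r\alpha)^2I(r).
$$

Since $\delta>0$ and $0<1-r\alpha\le1$, it follows that $I(r)\ge\delta$. The restriction keeps $q=\varepsilon$.

In both cases $G_p=\varepsilon I(r)$ points toward the target and has magnitude at least $\varepsilon\delta$. After the step, agent $i$ is therefore either at the target or at least $\eta_i\varepsilon\delta$ closer to it along its segment. This completes the induction. Each segment has length at most $L$, which gives the bound on the number of steps. $\square$

## S2 Proof of Theorem 2: stationary populations on the reciprocal line

At the point mass at GTFT every opponent has $s=\alpha$, so both derivatives in (1) vanish.

Conversely, suppose that no strategy in the support changes its forgiveness $q=1-\varepsilon-r$. Clipping can stop $q$ from falling only when $r=L$, and from rising only when $r=0$. By (4), every $r$ in the support satisfies

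$$
I(r)\ge0\ \text{ if } r<L,\qquad I(r)\le0\ \text{ if } r>0. \tag{S2}
$$

Suppose the support contains two values $\tilde r<r$. Then $K_{\tilde r}=K_r\,w$, where

$$
w(s)=\Big(\frac{1-rs}{1-\tilde rs}\Big)^2=\Big(1-\frac{(r-\tilde r)s}{1-\tilde rs}\Big)^2
$$

is positive and strictly decreasing on $[0,1)$. Thus $K_r(s)[w(s)-w(\alpha)]<0$ whenever $s\ne\alpha$. Such opponents have positive mass, because the support is not a single point, so (S1) is strict. Together with (S2), this gives the contradiction

$$
0\le I(\tilde r)<w(\alpha)\,I(r)\le0 .
$$

The support is therefore a single value $r$, and $I(r)=K_r(r)$ has the sign of $r-\alpha$. Since $0<\alpha<L$, condition (S2) excludes both $r<\alpha$ and $r>\alpha$. Hence $r=\alpha$, and the population is at GTFT. $\square$
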